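# Low Rank without Mixing: optimal guarantees for efficient prediction of Markov chains and adaptive sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a source whose $k\times k$ transition kernel has rank $r$, from one trajectory of length $n$. Existing polynomial-time methods exploit the rank only when the data are independent or mix quickly, and they work offline. We remove both restrictions. For contexts generated by an arbitrary adaptive mechanism, we give a polynomial-time sequential predictor with average total variation error $O(\sqrt{rk\log(3+n/k)/n})$. It does not need to know $r$. We show that the logarithm is unavoidable, already at rank two, and determine the minimax risk up to constants when $n\ge r^{1+\eta}k$ for any fixed $\eta>0$. Offline estimation, in contrast, has minimax rate $\sqrt{rk/n}$, which we also attain efficiently with no mixing assumption. The main tool is a deterministic algorithm that denoises a low-rank matrix one row at a time.

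## 1 Introduction

Transition kernels of low rank are a standard model for sequences over large alphabets. They describe bigram models with latent topics, Markov chains whose states can be aggregated, and decision processes with latent dynamics. Such a kernel has about $rk$ parameters instead of $k^2$, so one hopes to learn it from about $rk$ observations.

Two features of these applications get in the way. First, the data need not mix: a chain may be periodic, transient or metastable, and a controller may choose where it goes. Second, forecasts are needed as the data arrive, often in a context that has just become relevant. We ask whether a polynomial-time learner can reach the optimal rate in this setting.

**Guarantees for low-rank kernels.** For independent pairs, Huang, Kakade, Kong and Valiant [10] obtained a sample size linear in $k$ under additional structural assumptions. Jain and Orlitsky [11] and Chhor, Klopp and Tsybakov [4] reached the $\ell_1$ rate $\sqrt{rk/n}$ up to logarithms. For one trajectory, Zhang and Wang [19] proved a lower bound of this order. Their upper bound is larger by factors involving the mixing time, the imbalance of the stationary law and $\log n$. Later analyses [16, 20] also assume quantitative ergodicity.

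Guarantees without mixing are known for unstructured chains [8] and sparse chains [21], but they scale with the number of possible transitions, which may be $k^2$. Likelihood methods handle both low rank and adaptive data, through a nonconvex maximization oracle [2] or a mixture over a net of exponential size [18]. Efficient online matrix prediction [9] gives square-root regret bounds, which yield only fourth-root bounds on the distance to the truth. There is also no general efficient conversion of offline estimators into online ones [7]. To our knowledge, no polynomial-time sequential predictor was known to reach $\sqrt{rk/n}$ on adaptive data, even up to logarithms.

**Contributions.**

- Our main result is a polynomial-time sequential predictor with error $O(\sqrt{rk\log(3+n/k)/n})$, under no assumption other than the rank.
- We prove a lower bound with a logarithmic factor. This settles the minimax risk for $n\ge r^{1+\eta}k$, and determines it within a factor $O(\sqrt{\log r})$ otherwise.
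- We show that offline estimation from one trajectory has rate exactly $\sqrt{rk/n}$, attained by a semidefinite program. Neither the mixing time nor the stationary law plays a role.
- At fixed rank, we show that the logarithm is caused by external choice of the contexts: it disappears for uncontrolled Markov chains.

**Outline.** Section 2 presents the model and the algorithms. Section 3 reduces learning to matrix denoising. Sections 4 and 5 state the upper and lower bounds. The main proofs are in Section 6, and the remaining ones are in the Appendix.

## 2 Framework and notations

We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$ and $1\le r\le k$. Logarithms are natural, and $\lesssim$, $\gtrsim$ hide universal constants. The $s$th row of a matrix $A$ is $A_s$, and $e_s$ is the $s$th coordinate row vector. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. Let
$$\mathcal W=\{W\in\mathbb R^{k\times k}: W\succeq0,\ W_{jj}\le1\text{ for all }j\}.$$
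For a matrix with $k$ columns, we define two further norms:
$$\|A\|_{2,1}^2=\sum_s\|A_s\|_1^2,\qquad \|A\|_{\mathcal W}^2=\max_{W\in\mathcal W}\operatorname{tr}(AWA^\top).$$

**Low-rank adaptive source.** Let $P$ be a $k\times k$ stochastic matrix of rank at most $r$. Its factors need not be nonnegative. Rectangular kernels are covered by repeating rows or adding zero columns.

At each time $t\in[n]$, we observe a context $I_t\in[k]$ and then a symbol $J_t\in[k]$. For some filtration $(\mathcal F_t)$, the context $I_t$ is $\mathcal F_{t-1}$-measurable, the symbol $J_t$ is $\mathcal F_t$-measurable, and
$$\mathbb P(J_t=j\mid\mathcal F_{t-1})=P_{I_tj}.$$
Nothing else is assumed about the contexts. The case $I_{t+1}=J_t$ is an *uncontrolled Markov chain*. Taking state-action pairs as contexts gives a decision process under any policy.

**Goal and error measures.** An *estimator* outputs a stochastic matrix $\hat P$ after seeing all the data. A *predictor* outputs a distribution $\hat p_t$ after seeing $I_t$ and before seeing $J_t$. Both know $k$ and $n$. Their errors are
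$$\mathrm{Est}=\frac1n\sum_{t=1}^n\|\hat P_{I_t}-P_{I_t}\|_1,\qquad \mathrm{Pred}=\frac1n\sum_{t=1}^n\|\hat p_t-P_{I_t}\|_1 .$$
Rows are weighted by their visits because, without mixing, some rows may never be observed.

**Denoising algorithms.** Both methods take a matrix $Y\in\mathbb R^{K\times k}$ and replace each row by a linear combination of rows. The first optimizes over the usual convex relaxation of projections of rank at most $r$.

> **Algorithm 1 (offline denoising).** Input: $Y$ and $r$.
>
> Minimize $\|(\mathrm{Id}-C)Y\|_{\mathcal W}$, within additive error $1$, subject to $0\preceq C\preceq\mathrm{Id}$ and $\operatorname{tr}C\le r$. Return $\hat L=CY$.

This is a semidefinite program, since by duality $\|A\|_{\mathcal W}^2$ is the least trace of a diagonal matrix $D\succeq A^\top A$. We fix a deterministic solver.

The second method must output $\hat L_s$ as soon as $Y_s$ arrives. It performs ridge regression in a metric $W$, which it enlarges until the regression controls the $\ell_1$ norm. Let $Y^{(s)}$ denote the first $s$ rows of $Y$.

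> **Algorithm 2 (causal denoising).** Input: a noise level $\lambda$. Set $W=0$. When row $s$ arrives, put $A=Y^{(s)}/\lambda$ and proceed as follows.
>
> 1. Set $G=AWA^\top$. Find $V\in\mathcal W$ maximizing $\operatorname{tr}\big((\mathrm{Id}+G)^{-1}AVA^\top\big)$ within additive error $1$.
> 2. If the value at $V$ is at least $54$, replace $W$ by $W+V$ and return to step 1.
> 3. Output $\hat L_s=e_sG(\mathrm{Id}+G)^{-1}Y^{(s)}$.

## 3 From kernel learning to matrix denoising

We split the observations into groups, each with a single context. Group $s$ has context $i_s$, size $N_s$, symbol counts $X_s\in\mathbb N^k$ and weight $w_s$. Let $\tau=n/k$.

- *Offline encoding.* There is one group per visited context, and $w_s=N_s+\tau$.
- *Sequential encoding.* For $\ell\ge0$, block $\ell$ of a context consists of its visits numbered $2^\ell,\dots,2^{\ell+1}-1$. The groups are the completed blocks, in order of completion, and $w_s=N_s+\sqrt{N_s\tau}$.

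In both cases, set
$$Y_s=\frac{X_s}{\sqrt{w_s}},\qquad L_s=\frac{N_sP_{i_s}}{\sqrt{w_s}},\qquad Z=Y-L .$$
Given $\hat L_s$, let $\hat q_s$ be a probability vector closest in $\ell_1$ to $\sqrt{w_s}\,\hat L_s/N_s$.

Offline, we put $\hat P_{i_s}=\hat q_s$ and make unvisited rows uniform. Sequentially, $\hat q_s$ is the forecast throughout the next block of context $i_s$, and the forecast at a first visit is uniform.

For $\delta\in(0,1)$, write $k_\delta=k+\log(1/\delta)$.

**Lemma 1.** *In both encodings, $\operatorname{rank}L\le r$, $\|L\|_{\mathcal W}^2\le n$ and $\|Y\|_{\mathcal W}^2\le n$. Moreover:*

*(a) Offline, $\mathrm{Est}\le\sqrt{8/n}\,\|\hat L-L\|_{2,1}$. With probability at least $1-\delta$, $\|Z\|_{\mathcal W}^2\le4k_\delta$.*

*(b) Sequentially, $\mathrm{Pred}\le2\sqrt{k/n}+\sqrt{72/n}\,\|\hat L-L\|_{2,1}$. With probability at least $1-\delta$, $\|Z\|_{\mathcal W}^2\le8k_\delta$.*

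The proof is in Appendix A.1. The norm $\|\cdot\|_{\mathcal W}$ is equivalent to the $\ell_\infty\to\ell_2$ norm, which was used for sparse random matrices in [11, 13]. It is governed by $2^k$ sign vectors, each of which gives scalar martingales. This is why no mixing is needed.

Table 1 compares the resulting rates with earlier ones.

| Method | Data | Task | Error | Polynomial time |
|---|---|---|---|---|
| [11] | independent | estimation | $\sqrt{rk/n}\,\log(rn/k)$ | Yes |
| [19] | ergodic chain, near-uniform stationary law | estimation | $\sqrt{rk\,t_{\rm mix}/n}\,\log n$ | Yes |
| Frequencies | adaptive | both | $k/\sqrt n$ | Yes |
| Mixture over a net | adaptive | prediction | $\sqrt{rk\log(nk)/n}$ | No |
| Theorem 1 | adaptive | estimation | $\sqrt{rk/n}$ | Yes |
| Theorem 2 | adaptive | prediction | $\sqrt{rk\log(3+n/k)/n}$ | Yes |

*Table 1: Rates in $\ell_1$, up to constants. The loss in [11] is on the joint law, and the loss in [19] averages rows uniformly.*

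## 4 Upper bounds

### 4.1 Offline case

**Theorem 1.** *For every adaptive source of rank at most $r$ and every $\delta\in(0,1)$, Algorithm 1 with the offline encoding satisfies, with probability at least $1-\delta$,*
$$\mathrm{Est}\le20\sqrt{\frac{rk_\delta}{n}} .$$

Consider a chain with stationary law $\pi$. On the event that every state $i$ is visited at least $n\pi_i/2$ times, the $\pi$-weighted error is at most $2\,\mathrm{Est}$. Mixing thus affects when the states are covered, but does not multiply the rate.

### 4.2 Sequential case

One could rerun Algorithm 1 after each observation. Theorem 1, however, only bounds an average over rows, and allows the next row needed to be a bad one every time. The following theorem, our main result, overcomes this.

**Theorem 2.** *Run Algorithm 2 on the sequential encoding with $\lambda^2=8k_\delta$. For every $r$ and every adaptive source of rank at most $r$, with probability at least $1-\delta$,*
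$$\mathrm{Pred}\le460\sqrt{\frac{rk_\delta}{n}\log\Big(3+\frac nk\Big)} .$$
*On every input, the predictor solves at most $n+k\log(1+2n)$ semidefinite programs of dimension $k$.*

For bounded rank, a different predictor removes the logarithm when the chain is uncontrolled. It applies Algorithm 1 to the closed walk between the first visit to the current state and the present.

**Proposition 1.** *There is a polynomial-time predictor, given $r$, such that $\mathbb E\,\mathrm{Pred}\lesssim r^{3/2}\sqrt{k/n}$ for every uncontrolled Markov chain of rank at most $r$ and every initial law.*

The proof is in Appendix A.2.

**Remark 1.** These results also bound the risk of predicting one final transition, by the averaging device used in [8]. Suppose $I_1,\dots,I_n$ is a stationary chain. For each $t\in[n]$, feed the last $t$ states to a fresh copy of the predictor and record its $t$th forecast. Let $\bar p$ be the average of these forecasts. Convexity and stationarity give $\mathbb E\|\bar p-P_{I_n}\|_1\le\mathbb E\,\mathrm{Pred}$.

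## 5 Lower bounds

The bounds in this section hold for all learners, including randomized ones with unlimited computation.

### 5.1 Offline case

The next statement is the analogue, for our losses, of the lower bound in [19]. It is proved in Appendix A.3 and shows that Theorem 1 is optimal.

**Proposition 2.** *For every estimator, some stationary uncontrolled chain of rank at most $r$ has $\mathbb E\,\mathrm{Est}\gtrsim\min(1,\sqrt{rk/n})$. The same holds for predictors and $\mathbb E\,\mathrm{Pred}$.*

### 5.2 Sequential case

**Theorem 3.** *Let $2\le r\le k$ and $n\ge rk$. There is a deterministic sequence of contexts such that, for every predictor, some kernel of rank at most $r$ has*
$$\mathbb E\,\mathrm{Pred}\gtrsim\sqrt{\frac kn\min\Big\{k,\ r\log\Big(3+\frac n{rk}\Big)\Big\}} .$$

Let $\mathcal R(n,k,r)$ be the minimax value of $\mathbb E\,\mathrm{Pred}$ over adaptive sources of rank at most $r$. Define
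$$\rho(x)=\min\Big\{1,\ \frac k{\sqrt n},\ \sqrt{\frac{rk\log(3+x)}n}\Big\}.$$

**Corollary 1.** *For $2\le r\le k$ and all $n$,*
$$\rho\big(n/(rk)\big)\lesssim\mathcal R(n,k,r)\lesssim\rho(n/k),$$
*and the upper bound is attained in polynomial time. If $n\ge r^{1+\eta}k$, the two sides agree up to a factor depending only on $\eta>0$. They always agree up to $O(\sqrt{\log r})$.*

*Proof.* The lower bound follows from Theorem 3 when $n\ge rk$, and from Proposition 2 otherwise.

For the upper bound, we have $\mathrm{Pred}\le2$, so we may assume $n\ge k$. If $r\log(3+n/k)\le k$, apply Theorem 2 with $\delta=e^{-k}\le k/n$. Otherwise, take $\hat L=Y$. Lemma 1(b) and Lemma 2(iii) below give $\mathbb E\|Z\|_{2,1}\le\sqrt k\,\mathbb E\|Z\|_{\mathcal W}\lesssim k$, hence $\mathbb E\,\mathrm{Pred}\lesssim k/\sqrt n$.

Finally, $n\ge r^{1+\eta}k$ implies $n/(rk)\ge(n/k)^{\eta/(1+\eta)}$, and in all cases $3+n/k\le r(3+n/(rk))$. ∎

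## 6 Proofs

The closest algorithmic precedent for causal denoising is the online PCA of Karnin and Liberty [12], which works in a fixed Euclidean norm. Here the loss is $\ell_1$, and a suitable Euclidean norm must itself be learned. Our log-determinant potential is of the kind used in online regression [3, 17] and online row sampling [5].

### 6.1 Preliminaries

**Lemma 2.** *For matrices of compatible sizes:*

*(i) $\|BA\|_{\mathcal W}\le\|B\|\,\|A\|_{\mathcal W}$;*

*(ii) $\|BA\|_{2,1}\le\|B\|_F\|A\|_{\mathcal W}$;*

*(iii) $\|A\|_{\mathcal W}\le\|A\|_{2,1}\le\sqrt{\operatorname{rank}A}\,\|A\|_{\mathcal W}$.*

*Proof.* Part (i) follows from $\|A\|_{\mathcal W}=\max_{W\in\mathcal W}\|AW^{1/2}\|_F$.

For (ii), choose a column of signs $y$ with $\|B_sA\|_1=B_sAy$. Since $yy^\top\in\mathcal W$, this is at most $\|B_s\|_2\|A\|_{\mathcal W}$. Square and sum over $s$.

The first inequality of (iii) holds because all entries of $W\in\mathcal W$ lie in $[-1,1]$. The second is (ii) with $B$ the orthogonal projection onto the column space of $A$. ∎

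From now on, $\Pi$ is the orthogonal projection onto the column space of $L$.

### 6.2 Offline denoising: proof of Theorem 1

The matrix $\Pi$ is feasible in Algorithm 1, with value $\|(\mathrm{Id}-\Pi)Z\|_{\mathcal W}\le\|Z\|_{\mathcal W}$. Since $\|\mathrm{Id}-C\|\le1$, the output satisfies
$$\|(\mathrm{Id}-C)L\|_{\mathcal W}\le\|(\mathrm{Id}-C)Y\|_{\mathcal W}+\|Z\|_{\mathcal W}\le2\|Z\|_{\mathcal W}+1 .$$
Now write $\hat L-L=CZ-(\mathrm{Id}-C)L$. We have $\|C\|_F^2\le\operatorname{tr}C\le r$, and the second term has rank at most $r$. By Lemma 2,
$$\|\hat L-L\|_{2,1}\le\sqrt r\,(3\|Z\|_{\mathcal W}+1).$$
On the event of Lemma 1(a), this is at most $7\sqrt{rk_\delta}$. As $7\sqrt8<20$, the theorem follows. ∎

### 6.3 Causal denoising: proof of Theorem 2

The core of the proof is deterministic. It therefore applies even when later rows depend on earlier outputs.

**Theorem 4.** *Let $Y=L+Z$, where $\operatorname{rank}L\le r$, $\|Z\|_{\mathcal W}\le\lambda$ and $\|L\|_{\mathcal W}^2\le\Gamma\lambda^2$ for some $\Gamma\ge1$. Put $\Lambda=\log(1+2\Gamma)$. Then Algorithm 2 updates $W$ at most $r\Lambda$ times, and*
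$$\|\hat L-L\|_{2,1}\le19\,\lambda\sqrt{r\Lambda}.$$

By scaling, we assume $\lambda=1$. For any lower triangular $K\times K$ matrix $C$, with $B=\mathrm{Id}-C$, we have
$$\hat L-L=(\hat L-CY)+(CZ-BL).\tag{1}$$
We count the updates, bound the first term for every such $C$, and then choose $C$.

#### 6.3.1 Number of updates

At any moment, with current row $s$ and current matrix $W$, consider
$$\Phi=\log\det\big(\mathrm{Id}+Y^{(s)}WY^{(s)\top}\big)=\log\det\big(\mathrm{Id}+W^{1/2}Y^{(s)\top}Y^{(s)}W^{1/2}\big).$$
Initially $\Phi=0$. The second expression shows that the arrival of a row cannot decrease it. An update increases it by $\log\det(\mathrm{Id}+H)$, where
$$H=(\mathrm{Id}+G)^{-1/2}\,Y^{(s)}VY^{(s)\top}(\mathrm{Id}+G)^{-1/2}\succeq0 .$$
This increase is at least $\log(1+\operatorname{tr}H)\ge\log55>4$.

After $R$ updates, $W\in R\,\mathcal W$. Also $Y^{(s)}WY^{(s)\top}\preceq S_1+S_2$, where
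$$S_1=2L^{(s)}WL^{(s)\top},\qquad S_2=2Z^{(s)}WZ^{(s)\top}.$$
Here $\operatorname{rank}S_1\le r$, $\operatorname{tr}S_1\le2R\Gamma$ and $\operatorname{tr}S_2\le2R$. Concavity of $\log\det$, followed by the arithmetic-geometric mean inequality, gives
$$4R\le\Phi\le\log\det(\mathrm{Id}+S_1)+\operatorname{tr}S_2\le r\log(1+2R\Gamma/r)+2R .$$
Since $1+2R\Gamma/r\le(1+2\Gamma)(1+R/r)$, the right side is at most $r\Lambda+3R$. Thus every loop terminates, and the total number of updates satisfies
$$R\le r\Lambda.\tag{2}$$

#### 6.3.2 Bound on the first term

Let $W^{[s]}$ and $G^{[s]}$ be the matrices in use when $\hat L_s$ is output. The stopping rule ensures that
$$\big\|(\mathrm{Id}+G^{[s]})^{-1/2}Y^{(s)}\big\|_{\mathcal W}^2\le55 .$$
By Lemma 2(ii), every row vector $b\in\mathbb R^s$ therefore satisfies
$$\|bY^{(s)}\|_1^2\le55\;b(\mathrm{Id}+G^{[s]})b^\top.\tag{3}$$

Consider the ridge objective
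$$F_s(c)=(e_s-c)G^{[s]}(e_s-c)^\top+\|c\|_2^2 .$$
Its minimizer is $\hat c=e_sG^{[s]}(\mathrm{Id}+G^{[s]})^{-1}$, so that $\hat L_s=\hat cY^{(s)}$. Completing the square,
$$F_s(c)=F_s(\hat c)+(c-\hat c)(\mathrm{Id}+G^{[s]})(c-\hat c)^\top.$$
As $F_s(\hat c)\ge0$, inequality (3) yields $\|\hat L_s-cY^{(s)}\|_1^2\le55F_s(c)$ for every $c\in\mathbb R^s$.

Take for $c$ the first $s$ entries of $C_s$; its other entries vanish. The metric only increases, so $W^{[s]}\preceq W^{[K]}\in R\,\mathcal W$. Summing over $s$, we obtain
$$\begin{aligned}\|\hat L-CY\|_{2,1}^2&\le55\sum_s\Big((BY)_sW^{[K]}(BY)_s^\top+\|C_s\|_2^2\Big)\\&\le55\big(R\,\|BY\|_{\mathcal W}^2+\|C\|_F^2\big).\end{aligned}\tag{4}$$

#### 6.3.3 Choice of the comparator and second term

Offline, we compared with $\Pi$. We now need a triangular substitute. It is used only in the analysis, so it may depend on the whole of $L$.

**Lemma 3.** *There is a lower triangular $B$ with $\|B\|\le1$, $\|B\Pi\|\le\Gamma^{-1/2}$ and $\|\mathrm{Id}-B\|_F^2\le r\log(1+\Gamma)$.*

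*Proof.* Take the Cholesky factorization $\mathrm{Id}+\Gamma\Pi=TT^\top$, and put $B=T^{-1}$. This matrix is lower triangular with positive diagonal. The identity
$$BB^\top+\Gamma B\Pi B^\top=\mathrm{Id}$$
gives the first two claims. Using $\|B_s\|_2\le1$ and $1-x\le-\log x$,
$$\|\mathrm{Id}-B\|_F^2=\sum_s\big(1-2B_{ss}+\|B_s\|_2^2\big)\le-2\sum_s\log B_{ss}=\log\det(\mathrm{Id}+\Gamma\Pi).$$
The last quantity is at most $r\log(1+\Gamma)$. ∎

With this choice, $\|C\|_F^2\le r\Lambda$ and $\|BL\|_{\mathcal W}=\|B\Pi L\|_{\mathcal W}\le1$. Hence $\|BY\|_{\mathcal W}\le2$. By (2), (4) and Lemma 2,
$$\|\hat L-CY\|_{2,1}\le\sqrt{275\,r\Lambda},\qquad\|CZ\|_{2,1}\le\sqrt{r\Lambda},\qquad\|BL\|_{2,1}\le\sqrt r .$$
Since $\Lambda\ge1$ and $\sqrt{275}+2<19$, decomposition (1) proves Theorem 4. ∎

#### 6.3.4 Back to prediction

On the event of Lemma 1(b), Theorem 4 applies with $\lambda^2=8k_\delta$ and $\Gamma=\max(1,n/\lambda^2)$. Then $\Lambda\le\log(3+n/k)$, and
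$$\mathrm{Pred}\le2\sqrt{k/n}+456\sqrt{rk_\delta\Lambda/n}.$$
This gives the error bound of Theorem 2.

For the running time, apply Theorem 4 to the decomposition $Y=Y+0$, with rank $k$ and $\Gamma=n$. On any input there are at most $k\log(1+2n)$ updates. Each of the at most $n$ rows requires one further program. ∎

### 6.4 The logarithm is necessary: proof of Theorem 3

We use Assouad's method with signals of geometrically increasing amplitude. A similar growth of features appears in the linear bandit lower bound of Li, Wang and Zhou [14].

**A testing bound.** Let $2h\le k$. For $u\in[-\frac12,\frac12]^h$, define a distribution supported on $[2h]$ by
$$p(u)_{2j-1}=\frac{1+u_j}{2h},\qquad p(u)_{2j}=\frac{1-u_j}{2h}.$$
We call $\{2j-1,2j\}$ the $j$th pair. If $u,u'$ differ by $\Delta$ in one coordinate and agree elsewhere, then
$$\mathrm{KL}(p(u)\|p(u'))\le\chi^2(p(u)\|p(u'))\le\frac{4\Delta^2}{3h}.\tag{5}$$

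Suppose a target $p(u)$ depends on independent uniform signs. Suppose also that, for each $j$, there is a sign whose flip always changes $u_j$ by $2\varepsilon$ and changes the law of the data by at most $1/2$ in KL divergence. Then every estimate $\hat p$ satisfies
$$\mathbb E\|\hat p-p(u)\|_1\ge\varepsilon/2.\tag{6}$$
Indeed, by Pinsker's inequality the two data laws are within $1/2$ in total variation. The two targets differ by $2\varepsilon/h$ on pair $j$, so their expected errors on that pair sum to at least $\varepsilon/h$. Averaging over the signs and summing over $j$ gives (6).

**The construction.** Put $h=\lfloor k/2\rfloor$, $d=r-1$ and $x=n/(hd)\ge1$. Define
$$m=\min\{\lfloor k/d\rfloor,\ 1+\lfloor\log_8x\rfloor\},\qquad N=\Big\lfloor\frac n{dm}\Big\rfloor,\qquad\varepsilon=\frac14\sqrt{\frac mx}.$$
Since $m4^{m-1}\le8^{m-1}\le x$, we have $N\ge1$ and $\varepsilon2^m\le1/2$.

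Label $dm\le k$ contexts by $(a,\ell)\in[d]\times[m]$. Draw independent uniform vectors $\sigma_{a,\ell}\in\{\pm1\}^h$, and set
$$v_a=\sum_{\ell=1}^m2^{-\ell}\sigma_{a,\ell},\qquad P_{(a,\ell)}=p(\varepsilon2^\ell v_a).$$
All other rows equal $p(0)$. These rows are well defined because $\|v_a\|_\infty\le1$. As $p$ is affine, they span a space of dimension at most $d+1=r$.

Present the labelled contexts in order of increasing $\ell$, each for $N$ consecutive steps. This takes $dmN\ge n/2$ steps. Use any fixed context afterwards.

Fix a time whose context is $(a,\ell)$. Flipping coordinate $j$ of $\sigma_{a,\ell}$ changes coordinate $j$ of the parameter of row $(a,\ell')$ by $2\varepsilon2^{\ell'-\ell}$, and changes nothing else. Only levels $\ell'\le\ell$ have been observed. By (5), the divergence between the two laws of the past is at most
$$\frac{4N}{3h}\cdot4\varepsilon^2\sum_{\ell'\le\ell}4^{\ell'-\ell}\le\frac{64N\varepsilon^2}{9h}\le\frac49 .$$
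So (6) applies at each of the first $dmN$ steps. On average over the signs, and hence for some choice of them,
$$\mathbb E\,\mathrm{Pred}\ge\frac\varepsilon4=\frac1{16}\sqrt{\frac{hdm}n}.$$
Finally, $h\ge k/3$ and $dm\gtrsim\min\{k,\,r\log(3+n/(rk))\}$. ∎

## 7 Conclusion and outlooks

Low rank can be exploited in polynomial time however the contexts are generated. Offline, dependence costs nothing in the rate. Sequentially, it costs the square root of a logarithm, because later contexts can magnify parts of the kernel that earlier contexts barely revealed.

Two gaps remain. When $n/k=r^{1+o(1)}$, our sequential bounds may differ by a factor of up to $O(\sqrt{\log r})$. For uncontrolled chains of growing rank, we have not shown that prediction is possible at the exact rate $\sqrt{rk/n}$. It would also be useful to find the sharp rate when contexts greatly outnumber symbols, and to treat kernels that drift over time.

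## A Additional proofs

### A.1 Proof of Lemma 1

We use the positive semidefinite Grothendieck inequality, in the form of Nesterov's $\pi/2$ theorem [15]: for every real matrix $A$ with $k$ columns,
$$\|A\|_{\mathcal W}^2\le\frac\pi2\max_{y\in\{\pm1\}^k}\|Ay\|_2^2.\tag{7}$$
The usual statement has $W_{jj}=1$. It implies (7), since raising the diagonal of $W$ cannot decrease $\operatorname{tr}(AWA^\top)$. We combine it with the method of mixtures [1, 6].

**Lemma 4.** *Give each time $t$ an $\mathcal F_{t-1}$-measurable label $a_t$ in a fixed finite set. Let $n_a$ count the times labelled $a$. Let $v_a>0$ and $D$ be deterministic, with $\sum_an_a/v_a\le D$ almost surely. Define*
$$\bar Z_a=\frac1{\sqrt{n_a+v_a}}\sum_{t:\,a_t=a}(e_{J_t}-P_{I_t}).$$
*With probability at least $1-\delta$,*
$$\|\bar Z\|_{\mathcal W}^2\le\frac\pi2\big(D+2k\log2+2\log(1/\delta)\big).$$

*Proof.* Fix $y\in\{\pm1\}^k$, and let $S_a=\sum_{t:a_t=a}(y_{J_t}-P_{I_t}y)$. Given the past, each summand is centered and lies in an interval of length $2$. Iterating Hoeffding's lemma gives, for every deterministic vector $g$,
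$$\mathbb E\exp\Big(\sum_a\big(g_aS_a-n_ag_a^2/2\big)\Big)\le1 .$$
Integrate over independent $g_a\sim\mathcal N(0,1/v_a)$ to get
$$\mathbb E\Big[\prod_a(1+n_a/v_a)^{-1/2}\exp\big(\|\bar Zy\|_2^2/2\big)\Big]\le1 .$$
Hence $\mathbb E\exp(\|\bar Zy\|_2^2/2)\le e^{D/2}$. Markov's inequality, a union bound over the $2^k$ vectors $y$, and (7) finish the proof. ∎

We now prove Lemma 1. The rows of $L$ are multiples of rows of $P$, so $\operatorname{rank}L\le r$. Also $\|L_s\|_1^2=\|Y_s\|_1^2=N_s^2/w_s\le N_s$, so Lemma 2(iii) gives the bounds on $L$ and $Y$. Passing to a closest probability vector at most doubles the distance to $P_{i_s}$. Therefore
$$N_s\|\hat q_s-P_{i_s}\|_1\le2\sqrt{w_s}\,\|\hat L_s-L_s\|_1.\tag{8}$$

*Offline encoding.* We have $\sum_sw_s\le2n$, so (8) and Cauchy–Schwarz give the bound on $\mathrm{Est}$. Apply Lemma 4 with $a_t=I_t$, $v_a=\tau$ and $D=k$. The matrix $Z$ consists of rows of $\bar Z$, and $\frac\pi2(1+2\log2)<4$.

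*Sequential encoding.* Let $n(i)$ be the total number of visits to $i$. A block $(i,\ell)$ has started only if $2^\ell\le n(i)$. Consequently,
$$\sum_{(i,\ell)\text{ started}}2^{\ell/2}\le\frac72\sum_i\sqrt{n(i)}\le\frac72\sqrt{kn}.\tag{9}$$
In particular, $\sum_sw_s\le9n/2$. First visits cost at most $2\min(k,n)\le2\sqrt{kn}$ in total, and $\hat q_s$ is used at most $2N_s$ times. By (8) and Cauchy–Schwarz,
$$n\,\mathrm{Pred}\le2\sqrt{kn}+4\sqrt{9n/2}\,\|\hat L-L\|_{2,1}.$$

For the noise, label each time by its block $(i,\ell)$, which is known before $J_t$ is drawn. Take $v_{(i,\ell)}=\sqrt{2^\ell\tau}$. Since $n_{(i,\ell)}\le2^\ell$, inequality (9) allows $D=7k/2$. The matrix $Z$ is obtained from $\bar Z$ by deleting and permuting rows, which cannot increase $\|\cdot\|_{\mathcal W}$. We conclude because $\frac\pi2(\frac72+2\log2)<8$. ∎

### A.2 Proof of Proposition 1

At time $t$, let $t_0$ be the first time with $I_{t_0}=I_t$. If $t_0=t$, predict uniformly. Otherwise, apply the estimator of Theorem 1 to the $t-t_0$ transitions of the closed walk $(I_{t_0},\dots,I_t)$, and output its row $I_t$.

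For a closed walk $\gamma=(i_0,\dots,i_\ell=i_0)$, put $P(\gamma)=\prod_{u=1}^\ell P_{i_{u-1}i_u}$. Let $\mathrm{err}(\gamma)$ be the $\ell_1$ error, at row $i_0$, of the estimator computed from $\gamma$.

The predictor uses $\gamma$ at most once, and only if the chain follows $\gamma$ immediately after first reaching $i_0$. This has probability at most $P(\gamma)$. Thus
$$n\,\mathbb E\,\mathrm{Pred}\le2\sqrt{kn}+\sum_{\ell=1}^n\ \sum_{|\gamma|=\ell}P(\gamma)\,\mathrm{err}(\gamma).$$

Rotating a closed walk preserves $P(\gamma)$ and the transition counts, hence also the estimator. Averaging over the $\ell$ rotations, the inner sum equals
$$\sum_{i=1}^k\mathbb E_i\big[\mathrm{Est}_\ell\,\mathbf 1\{J_\ell=i\}\big].\tag{10}$$
Here $\mathbb E_i$ refers to the chain started at $i$, and $\mathrm{Est}_\ell$ is the estimation error with horizon $\ell$.

Put $b=20\sqrt{r/\ell}$. Theorem 1 with $\delta=e^{-k-u^2}$ gives $\mathbb P_i(\mathrm{Est}_\ell>b\sqrt{2k}+bu)\le e^{-k-u^2}$ for $u\ge0$. Integrating, $\mathbb E_i(\mathrm{Est}_\ell-b\sqrt{2k})_+\le be^{-k}$. So (10) is at most
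$$b\sqrt{2k}\,\operatorname{tr}(P^\ell)+bke^{-k}.$$
The matrix $P$ has at most $r$ nonzero eigenvalues, all of modulus at most $1$, so $\operatorname{tr}(P^\ell)\le r$. Hence (10) is $O(r^{3/2}\sqrt{k/\ell})$. Summing over $\ell\le n$ proves the proposition. ∎

### A.3 Proof of Proposition 2

Let $d=\min(r,\lfloor k/2\rfloor)\ge r/3$ and $h=d\lfloor k/(2d)\rfloor\ge k/4$. Split the $h$ pairs of Section 6.4 into $d$ classes of equal size. Set
$$\varepsilon^2=\frac1{12\,(2+n/(dh))}.$$
Draw independent uniform vectors $\sigma_a\in\{\pm1\}^h$ for $a\in[d]$. Give every state in class $a$ the row $p(\varepsilon\sigma_a)$, and give any unused states the row of class $1$. The kernel has rank at most $d\le r$.

Start one step early, from a state $I_0$ uniform on $[2h]$, and reveal $I_0$ to the learner. Whatever the signs, the successive pair indices are independent and uniform. The chain is stationary from $I_1$ on.

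Fix $t\in[n]$ and condition on $I_t$ belonging to class $a$. The probability of this event does not depend on the signs. Given all pair indices, the positions within the pairs are independent. Flipping coordinate $j$ of $\sigma_a$ affects only transitions from class $a$ into pair $j$. Each such transition contributes at most $4\varepsilon^2/(1-\varepsilon^2)\le6\varepsilon^2$ to the KL divergence.

Two transitions involve $I_t$. Each of the other $n-1$ is of the affected type with conditional probability $1/(dh)$. The divergence between the conditional laws of the whole trajectory is therefore at most
$$6\varepsilon^2\big(2+n/(dh)\big)=\tfrac12 .$$
By (6), any function of the trajectory estimates $P_{I_t}$ with expected error at least $\varepsilon/2\gtrsim\min(1,\sqrt{rk/n})$, on average over the signs. This applies to both $\hat P_{I_t}$ and $\hat p_t$. Averaging over $t$ and then fixing the signs completes the proof. ∎
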